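# THE LIMIT OF FUSION IN NOISY GAUSSIAN COMPRESSED SENSING IS A FIXED POINT OF STATE EVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fusing several sparse recovery algorithms often gives a better estimate than any one of them. We ask where this improvement can stop. We consider Gaussian measurement matrices with proportional dimensions, Gaussian noise of fixed positive variance, and i.i.d. signals with any known nondegenerate distribution of finite variance. Allow polynomial time in real arithmetic, black-box calls to any finite family of algorithms, and an arbitrarily small fraction of extra measurements. We prove that the least attainable error is always a stable fixed point of the state evolution of Bayesian Approximate Message Passing (AMP). For the empty family, this is an unconditional statement about all polynomial-time algorithms. When there are exactly two stable fixed points, any algorithm that beats the upper one by a fixed margin, with probability bounded away from zero, can be boosted to the lower one.

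***Index Terms***— Compressed Sensing, Fusion, State Evolution, Hardness Amplification, Support Recovery

## 1. INTRODUCTION

The ranking of recovery algorithms in Compressed Sensing (CS) changes with the number of measurements and with the distribution of the non-zero amplitudes. Ambat, Chatterjee and Hari [1] therefore proposed to run several algorithms and fuse their estimates. Their method, FACS, often outperformed its best participant, and they gave a sufficient condition for a gain. A fused algorithm can itself take part in a further fusion. How far can this process go?

We study this question for noisy Gaussian measurements of i.i.d. signals in the proportional regime. The benchmark there is Bayesian AMP, whose error follows a scalar recursion called *state evolution* [2, 3]. With few measurements, the recursion can have two stable fixed points, and AMP stops at the worse one [4]. An efficient algorithm could conceivably improve a little on AMP, with no efficient algorithm doing much better. We rule this out, up to an arbitrarily small fraction of extra measurements. Whatever the participants are, the limit of polynomial-time fusion is a stable fixed point (Theorem 1). Outside a countable set of measurement ratios, this limit also determines the best attainable support recovery (Theorem 2).

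*Relation to prior work:* For estimators with unlimited computation, the fixed-point equation and the reduction to a scalar channel were predicted by the replica method [5]. The formula for the error was proved, under additional assumptions, in [6, 7]. Those proofs use the exact posterior. AMP is known to be optimal within restricted classes, such as first-order methods [8] and, in rank-one matrix estimation, constant-degree polynomials [9]. Our results restrict only the running time.

The closest work in spirit concerns testing. Following work on planted clique [10], Nagda and Wein [11] obtain a weak-to-strong dichotomy for tests in the spiked Wigner model. They remark that estimation does not seem to have quite the same dichotomy. To our knowledge, the fixed-point equation has not previously been established for general efficient estimators.

The proof borrows several ideas. Adding one row or column is the cavity method, also used in [6]. A nearly optimal predictor leaves an error that no efficient test correlates with, as in [12]. Lemma 2 is a Gaussian relative of the Goldreich–Levin theorem [13], and Lemma 1 rests on reverse hypercontractivity [14, 15].

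## 2. COMPRESSED SENSING: BACKGROUND

Fix $\sigma>0$ and a distribution $\pi$ on $\mathbb R$ with finite positive variance. The signal $\mathbf x\in\mathbb R^N$ has i.i.d. entries with law $\pi$. Sparse signals with Gaussian or Rademacher amplitudes correspond to laws with an atom at zero. At *ratio* $\delta>0$ we observe $\mathbf A$ and
$$\mathbf b=\mathbf A\mathbf x+\sigma\mathbf w, \tag{1}$$
where $\mathbf A$ has $M=\lfloor\delta N\rfloor$ rows and i.i.d. $\mathcal N(0,1/N)$ entries, and $\mathbf w$ is standard Gaussian. Here $\mathbf x,\mathbf A,\mathbf w$ are independent, and $N\to\infty$. The error of an estimate is $\mathrm{err}=\|\mathbf x-\hat{\mathbf x}\|^2/N$.

For independent $X\sim\pi$ and $Z\sim\mathcal N(0,1)$, let $\mathrm{mmse}(s)=\mathbb E\,\mathrm{Var}(X\mid\sqrt sX+Z)$. This function is positive, continuous and strictly decreasing on $(0,\infty)$ [16]. The state evolution map is
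$$\Psi_\delta(D)=\mathrm{mmse}\Big(\frac{\delta}{\sigma^2+D}\Big). \tag{2}$$

**Definition 1.** *A fixed point $D$ of $\Psi_\delta$ is* stable *if there are points $D'<D$, arbitrarily close to $D$, with $\Psi_\delta(D')>D'$.*

Thus a fixed point with $\Psi_\delta'(D)<1$ is stable, and one with $\Psi_\delta'(D)>1$ is not.

**Fact 1** (Reverse hypercontractivity [14, 15]). *Let $0\le\varrho<1$. Suppose that $Y,Y'$ are $\varrho$-correlated standard Gaussian vectors. Alternatively, suppose that $Y$ has independent coordinates, and $Y'$ independently keeps each one with probability $\varrho$ and resamples it otherwise. Then, for $[0,1]$-valued $\alpha,\beta$,*
$$\mathbb E[\alpha(Y)\beta(Y')]\ge(\mathbb E\alpha\;\mathbb E\beta)^{1/(1-\sqrt\varrho)}.$$

The resampling version passes from finite spaces to general ones by approximation in $L^1$.

*Notations:* $\|\cdot\|$ is the Euclidean norm. A set used as a subscript selects columns or entries. We abbreviate total variation by TV, and "with probability tending to one" by w.h.p. Constants $C$ depend only on $\pi,\sigma,\delta$.

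## 3. FUSION FRAMEWORK

Let $\mathcal W$ be a finite, possibly empty, family of *participating algorithms*. Each is a measurable map, defined on all inputs, from $(\mathbf A,\mathbf b)$ and a random tape to $\mathbb R^N$.

**Definition 2.** *A* procedure *is a finite program, with finitely many real constants, that runs for polynomially many steps. A step is an arithmetic operation, a square root, a comparison, a random draw, or a call to a member of $\mathcal W$ on a chosen input and tape. Draws are uniform, standard normal or from $\pi$, and are read from a tape generated in advance.*

Call $D$ *attainable at $\delta$* if some procedure has $\mathrm{err}\le D$ w.h.p. at ratio $\delta$. Let $D(\delta)$ be the infimum of the attainable values. It is at most $\mathrm{Var}(X)$, and it is nonincreasing because rows can be discarded. The *limit of fusion* is
$$D^*(\delta)=\lim_{\delta'\downarrow\delta}D(\delta').$$
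Outside a countable set of ratios, $D(\cdot)$ is continuous and equals $D^*(\cdot)$.

### 3.1. Theoretical Guarantees

**Theorem 1.** *In the model of Section 2, for every $\mathcal W$ and every $\delta>0$:*

1. *$D^*(\delta)$ is a stable fixed point of $\Psi_\delta$.*
2. *$D^*(\delta)$ is attainable at every $\delta'>\delta$.*
3. *If a procedure has $\liminf_N\mathbb P(\mathrm{err}\le D)>0$ at ratio $\delta$, then $D^*(\delta)\le D$.*

For a bounded loss $\ell$, define the scalar Bayes risk
$$R_\ell(s)=\inf_\psi\mathbb E\,\ell\big(\psi(\sqrt sX+Z),X\big).$$
It is nonincreasing in $s$. It is also continuous, since the law of $(X,\sqrt sX+Z)$ is continuous in TV.

**Theorem 2.** *In the same model, let $D(\cdot)$ be continuous at $\delta$. Fix $\lambda>0$ and let $\ell(a,x)=\mathbf 1\{a=0,x\ne0\}+\lambda\mathbf 1\{a=1,x=0\}$. Then*
$$\inf\ \limsup_N\frac1N\sum_{j=1}^N\mathbb E\,\ell(a_j,x_j)=R_\ell\Big(\frac{\delta}{\sigma^2+D(\delta)}\Big),$$
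*where the infimum is over procedures that output support decisions $a_j\in\{0,1\}$ at ratio $\delta$.*

The proof has four main steps.

1. *Amplification:* An error reached with constant probability can be reached w.h.p.
2. *Signal error:* Hence no procedure finds a direction correlated with the error of a nearly optimal estimate.
3. *Noise error:* The same then holds for the corresponding estimate of the noise.
4. *Decoupling:* Consequently a procedure learns about one entry of $\mathbf x$ exactly what a scalar Gaussian channel would reveal.

### 3.2. Fusion of Repeated Runs

**Lemma 1.** *If a procedure $\Phi$ has $\liminf_N\mathbb P(\mathrm{err}\le D)>0$ at ratio $\delta$, then every $D'>D$ is attainable at every $\delta'>\delta$.*

*Proof:* Let $c>0$ bound the success probability from below for large $N$. Choose $\varepsilon>0$ and $p\in(0,1)$ such that
$$(1+\varepsilon)\delta<\delta',\qquad(1+\varepsilon)D+\varepsilon\sigma^2/2<D',\qquad p\,\mathbb EX^2<\varepsilon\sigma^2/2.$$
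Put $N'=\lfloor(1+\varepsilon)N\rfloor$. Work with the first $\lfloor\delta N'\rfloor$ rows, and write $\mathbf G=\sqrt N\mathbf A$.

One *trial* builds a new instance. Put each column index in a set $\mathcal S$ independently with probability $p$. Replace these columns by fresh Gaussian columns, and append $N'-N$ more. Call the resulting matrix $\mathbf G'$ and its set of fresh columns $\mathcal H$. Let $\mathbf x'$ agree with $\mathbf x$ on the retained columns and have fresh $\pi$-distributed entries on $\mathcal H$. Assume for now that $\|\mathbf x_{\mathcal S}\|^2$ is known. With a fresh standard Gaussian $\mathbf w''$, set
$$\sqrt{N'}\,\mathbf b'=\sqrt N\,\mathbf b+\mathbf G'_{\mathcal H}\mathbf x'_{\mathcal H}+\sqrt{\sigma^2(N'-N)-\|\mathbf x_{\mathcal S}\|^2}\;\mathbf w''. \tag{3}$$

The event $\mathcal E=\{\|\mathbf x_{\mathcal S}\|^2\le\varepsilon\sigma^2N/2\}$ holds w.h.p. On $\mathcal E$ we have $\mathbf b'=\mathbf G'\mathbf x'/\sqrt{N'}+\sigma\mathbf w'$, where $\mathbf w'$ is standard Gaussian given $(\mathcal S,\mathbf x,\mathbf x',\mathbf G')$. Off $\mathcal E$, for the analysis only, define $\mathbf b'$ by the last formula with an independent $\mathbf w'$. The new instance then follows (1) in dimension $N'$.

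Let $\alpha$ and $\beta$ be $[0,1]$-valued functions of the old and new instances, including their signals. Condition on $\mathcal K=(\mathcal S,\mathbf x,\mathbf x',\mathbf G_{\mathcal S^c})$. The instances now interact only through $\mathbf w'$ and the standardized version of $\mathbf G_{\mathcal S}\mathbf x_{\mathcal S}+\sigma\sqrt N\mathbf w$. The correlation of these two Gaussian vectors is at most $\sqrt{(1+\varepsilon/2)N/N'}$, which is bounded away from one for large $N$. Fact 1 and Jensen's inequality give
$$\mathbb E[\alpha\beta]\ge\Big(\mathbb E\big[\mathbb E[\alpha\mid\mathcal K]\,\mathbb E[\beta\mid\mathcal K]\big]\Big)^{\kappa_1}$$
for a constant $\kappa_1\ge1$.

The expectation in parentheses is the value of $\mathbb E[\alpha\beta]$ when $\mathbf w'$ is drawn independently. In that coupling, each pair consisting of $x_j$ and column $j$ is resampled with probability $p$, and everything else is independent. A second use of Fact 1 yields, in the original coupling,
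$$\mathbb E[\alpha\beta]\ge(\mathbb E\alpha\;\mathbb E\beta)^\kappa, \tag{4}$$
with $\kappa$ independent of $N$.

Let $\beta$ be the success probability of $\Phi$ on the new instance, and let $\theta$ be its conditional mean given the old instance. Taking $\alpha=\mathbf 1\{\theta<t\}$ in (4) gives $\mathbb P(\theta<t)\le t^{1/\kappa}/c$ for every $t>0$. The conditional probability of $\mathcal E^c$ tends to zero in probability. Hence, among $\lceil\log N\rceil$ conditionally independent trials, w.h.p. there is one in which $\mathcal E$ holds and $\Phi$ succeeds. Keep its estimates on the retained columns and put zeros on $\mathcal S$. The resulting error is at most $(1+\varepsilon)D+\varepsilon\sigma^2/2$.

To dispense with knowing $\|\mathbf x_{\mathcal S}\|^2$, run each trial with every integer in $[0,\varepsilon\sigma^2N/2]$ in its place. Using the integer part changes the variance added in (3) by a factor $1+O(1/N)$. This costs $O(N^{-1/2})$ in TV per trial.

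Finally, select the candidate with the least residual on the $m=\Theta(N)$ unused rows. A candidate's mean squared residual is distributed as $(\sigma^2+\mathrm{err})\chi^2_m/m$. By a union bound, these are all within a factor $1+o(1)$ of $\sigma^2+\mathrm{err}$ w.h.p. ∎

### 3.3. Two Gaussian Lemmas

The first lemma converts a test that is sensitive to a hidden direction into a vector correlated with that direction.

**Lemma 2.** *Let $\mathbf z,\mathbf z'$ be independent standard Gaussian vectors in $\mathbb R^n$. For measurable $h:\mathbb R^n\to[-1,1]$ and $0<t<1$, put*
$$\mathbf f(\mathbf z)=\mathbb E_{\mathbf z'}\big[\mathbf z'\,h(\sqrt{1-t^2}\,\mathbf z+t\mathbf z')\big]. \tag{5}$$
*Then $\|\mathbf f\|\le1$. For every $\mathbf u\in\mathbb R^n$ and smooth $k$ for which the right side is finite,*
$$\big|\mathrm{Cov}\big(h(\mathbf z),k(\langle\mathbf u,\mathbf z\rangle)\big)\big|\le\|k'(\langle\mathbf u,\mathbf z\rangle)\|_{L^2}\Big(t\|\mathbf u\|+\frac1t\|\langle\mathbf f(\mathbf z),\mathbf u\rangle\|_{L^2}\Big).$$

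*Proof:* Pairing (5) with a unit vector shows that $\|\mathbf f\|\le1$. Let $K(\mathbf z)=k(\langle\mathbf u,\mathbf z\rangle)$ and $Ph(\mathbf z)=\mathbb E_{\mathbf z'}h(\sqrt{1-t^2}\,\mathbf z+t\mathbf z')$. Since $P$ is self-adjoint,
$$\mathrm{Cov}(h,K)=\mathbb E[h\,(K-PK)]+\mathrm{Cov}(Ph,K).$$
On Hermite polynomials of degree $j$, $P$ has eigenvalue $(1-t^2)^{j/2}$, and $(1-(1-t^2)^{j/2})^2\le jt^2$. Therefore
$$\|K-PK\|_{L^2}\le t\|\nabla K\|_{L^2}=t\|\mathbf u\|\,\|k'\|_{L^2}.$$
For the second term, condition on the component of $\mathbf z$ orthogonal to $\mathbf u$, which is independent of $K$. Cauchy–Schwarz and the one-dimensional Gaussian Poincaré inequality give
$$|\mathrm{Cov}(Ph,K)|\le\|\langle\nabla Ph,\mathbf u\rangle\|_{L^2}\,\|k'\|_{L^2}.$$
It remains to note that $\nabla Ph=t^{-1}\sqrt{1-t^2}\,\mathbf f$. ∎

When $n=O(N)$, a procedure that can evaluate $h$ can compute (5) with mean squared error $O(1/N)$. It averages $N^2$ samples and projects onto the unit ball. We absorb this error into $o(1)$ terms below.

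For the second lemma, define the *extended model*
$$\mathbf b=\mathbf A\mathbf x+x_0\,\mathbf y/\sqrt N+\sigma\mathbf w, \tag{6}$$
with an independent entry $x_0\sim\pi$ and an independent, observed $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I_M)$. After rescaling and discarding surplus rows, model (1) in dimension $N+1$ is (6) with noise variance $\sigma^2(1+1/N)$. This change of variance costs $o(1)$ in TV.

**Lemma 3.** *The law of $(x_0,\mathbf x,\mathbf A,\mathbf b,\mathbf y)$ in (6) is within $o(1)$ in TV of the following law. Draw $(\mathbf x,\mathbf A,\mathbf w,\mathbf b)$ from (1), draw $x_0\sim\pi$ and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_M)$ independently, and set*
$$\mathbf y=\mathbf z+x_0\mathbf v,\qquad\mathbf v=\frac{\mathbf w}{\sigma\sqrt N}. \tag{7}$$

*Proof:* Fix $x_0,\mathbf x,\mathbf A$ and put $c=x_0/(\sigma\sqrt N)$. The $M$ pairs $((\mathbf b-\mathbf A\mathbf x)_\mu/\sigma,\,y_\mu)$ are i.i.d. centered Gaussian under both laws. Their covariances are, respectively,
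$$\begin{pmatrix}1+c^2&c\\c&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&c\\c&1+c^2\end{pmatrix}.$$
The relative entropy is $Mc^4/2\to0$. Apply Pinsker's inequality, and then bounded convergence in $x_0$. ∎

### 3.4. Nearly Optimal Fusion

Fix a continuity point $\delta$ of $D(\cdot)$, and write
$$D=D(\delta),\qquad\tau=\sigma^2+D,\qquad s=\delta/\tau.$$
For each rational $\eta\in(0,1)$, continuity gives a ratio $\delta_\eta<\delta$ and a procedure $\Phi_\eta$ that attains $D+\eta$ at $\delta_\eta$. Algorithm 1 uses it to estimate $\mathbf v$.

---

**Algorithm 1** Fused residual

**Inputs:** $\mathbf A$, $\mathbf b$, $\Phi_\eta$.

1. Split the rows into a constant number of nearly equal blocks, so that each complement has at least $\delta_\eta N$ rows.
2. For each block $i$, run $\Phi_\eta$ on $\lfloor\delta_\eta N\rfloor$ rows outside it, with a fresh tape, to get $\hat{\mathbf x}_i$.
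3. For each row $\mu$ in block $i$, set $r_\mu=(\mathbf b-\mathbf A\hat{\mathbf x}_i)_\mu$.

**Output:** $\hat{\mathbf v}=\mathbf r/(\tau\sqrt N)$.

---

Let $\mathbf u_i=(\mathbf x-\hat{\mathbf x}_i)/\sqrt N$, and let $\mathbf g_\mu$ be row $\mu$ of $\sqrt N\mathbf A$. For $\mu$ in block $i$,
$$r_\mu=\langle\mathbf g_\mu,\mathbf u_i\rangle+\sigma w_\mu.$$
Given $\mathbf u_i$, the pairs $(w_\mu,r_\mu)$ in this block are i.i.d. Gaussian. Also $\|\mathbf u_i\|^2\le D+\eta$ w.h.p. Put $\mathbf d=\mathbf v-\hat{\mathbf v}$. The law of large numbers gives, w.h.p.,
$$\langle\mathbf v,\hat{\mathbf v}\rangle=s+o(1),\qquad\|\hat{\mathbf v}\|^2\le s_\eta:=s(1+2\eta/\tau),\qquad\|\mathbf d\|\le C. \tag{8}$$

We next choose dimensions in which $D$ cannot be beaten. Fix a countable set containing the real algebraic numbers, $\sigma,\delta,D$, all $\delta_\eta$, and the constants of all $\Phi_\eta$. It may also contain the constants of any one further procedure. The procedures whose constants lie in this set form a countable class $\mathcal C$.

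Enumerate the estimators in $\mathcal C$, and consider the procedure that runs one of the first $n$ at random. For this procedure, $\liminf_N\mathbb P(\mathrm{err}\le D-1/n)=0$. Otherwise Lemma 1 would contradict continuity at $\delta$. A diagonal choice therefore gives an infinite set $\mathcal I$ of dimensions along which
$$\mathbb P(\mathrm{err}\le D-\eta)\to0\quad\text{for every estimator in }\mathcal C\text{ and every }\eta>0. \tag{9}$$

For the rest of this subsection, $N\to\infty$ in $\mathcal I$. A quantity is *computable* if a procedure in $\mathcal C$ obtains it from $(\mathbf A,\mathbf b)$ and a tape that includes the tapes of Algorithm 1. The procedure may depend on $\eta$. We write $o_\eta(1)$ for a term whose absolute value has $\lim_{\eta\to0}\limsup_{N\in\mathcal I}$ equal to zero.

**Lemma 4.** *If $\mathbf f\in\mathbb R^N$ is computable and $\|\mathbf f\|\le1$, then $\max_i\langle\mathbf f,\mathbf u_i\rangle^2\le2\eta$ w.h.p.*

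*Proof:* Fix $i$ and consider $\hat{\mathbf x}_i\pm\sqrt{2\eta N}\,\mathbf f$ with a random sign. Suppose that $\|\mathbf u_i\|^2\le D+\eta$ and $\langle\mathbf f,\mathbf u_i\rangle^2>2\eta$. Then one of the signs gives error at most $D+\eta-4\eta+2\eta=D-\eta$. Apply (9). ∎

**Lemma 5.** *If $\mathbf f\in\mathbb R^M$ is computable and $\|\mathbf f\|\le1$, then $\mathbb E\min(1,|\langle\mathbf f,\mathbf d\rangle|)=o_\eta(1)$.*

*Proof:* For $\mu$ in block $i$, let $\mathcal E_\mu$ be the event $|\|\mathbf u_i\|^2-D|\le\eta$, and put
$$\xi_\mu=\Big(\frac{w_\mu}\sigma-\frac{r_\mu}\tau\Big)\mathbf 1_{\mathcal E_\mu}.$$
By (9), all these events hold simultaneously w.h.p., and then $\mathbf d=\boldsymbol\xi/\sqrt N$. Also $\mathbb E\xi_\mu^4\le C$.

*Step 1: one row.* Add to the tape a uniformly random ordered pair $(\mu,\nu)$ of distinct rows. Let $\mathcal F$ be generated by $\mathbf x$, the tape, and all rows and noise entries other than $(\mathbf g_\mu,w_\mu)$. We claim that every computable $h\in[-1,1]$ satisfies
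$$\mathbb E\big|\mathbb E[h\,\xi_\mu\mid\mathcal F]\big|\le C\eta^{1/12}+o(1). \tag{10}$$

Let $i$ be the block of $\mu$. Both $\mathbf u=\mathbf u_i$ and $\mathcal E_\mu$ are $\mathcal F$-measurable, and we work on $\mathcal E_\mu$. Given $\mathcal F$, write $h=h(\mathbf g_\mu,r_\mu)$. A procedure can evaluate $h(\mathbf g,r)$ at any point without knowing $\mathbf x$. It replaces row $\mu$ by $\mathbf g/\sqrt N$ and $b_\mu$ by $\langle\mathbf g,\hat{\mathbf x}_i\rangle/\sqrt N+r$.

With $\phi$ the $\mathcal N(0,\sigma^2)$ density and $\mathbf g$ standard Gaussian, we have
$$\mathbb E[h\,\xi_\mu\mid\mathcal F]=\int\mathbb E_{\mathbf g}\big[h(\mathbf g,r)\,k_r(\langle\mathbf u,\mathbf g\rangle)\big]\,dr,\qquad k_r(y)=\phi(r-y)\Big(\frac{r-y}{\sigma^2}-\frac r\tau\Big).$$
For $R\ge1$, the region $|r|>R$ contributes at most $C/R$. In the remaining region, split the integrand into a product of means and a covariance.

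The products of means contribute at most $C\eta$, because
$$\mathbb E[\xi_\mu\mid\mathcal F,r_\mu]=r_\mu\Big(\frac1{\sigma^2+\|\mathbf u\|^2}-\frac1\tau\Big).$$
For the covariances, apply Lemma 2 to $h(\cdot,r)$, using $\sup|k_r'|\le CR$. Let $\mathbf f_r$ be the vector (5). With $r$ uniform on $[-R,R]$ and $\mathbf z$ fresh, $\mathbf f_r(\mathbf z)$ is computable up to vanishing error. Lemma 4 gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_\mu}\langle\mathbf f_r(\mathbf z),\mathbf u\rangle^2\big]\le2\eta+o(1).$$
The left side of (10) is thus at most
$$C/R+C\eta+CR^2\big(t+\sqrt\eta/t\big)+o(1).$$
Taking $t=\eta^{1/4}$ and $R=\eta^{-1/12}$ proves (10).

*Step 2: all rows.* Fix integers $B,L\ge1$. Write $\mathbf f=\mathbf f'+\mathbf f''$, where $\mathbf f''$ contains the entries larger than $B/\sqrt N$ in magnitude. There are at most $N/B^2$ of them. Hölder's inequality and the fourth-moment bound give
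$$\mathbb E|\langle\mathbf f'',\boldsymbol\xi\rangle|/\sqrt N\le CB^{-1/2}. \tag{11}$$
Put $h_\mu=\sqrt Nf'_\mu/B\in[-1,1]$. Expanding the square, with $(\mu,\nu)$ random as above, gives
$$\mathbb E\langle\mathbf f',\boldsymbol\xi\rangle^2/N\le\delta^2B^2\,\big|\mathbb E[h_\mu h_\nu\xi_\mu\xi_\nu]\big|+o(1). \tag{12}$$

Let $\bar r_\nu$ be $r_\nu$ clipped to $[-L,L]$. Replacing $\xi_\nu$ by $w_\nu/\sigma-\bar r_\nu/\tau$ changes the last expectation by at most $C/L+o(1)$. The term containing $\bar r_\nu$ is $o_\eta(1)$, by (10) with $h=h_\mu h_\nu\bar r_\nu/L$.

In the other term, $w_\nu$ is $\mathcal F$-measurable. The variable $V=\mathbb E[h_\mu h_\nu\xi_\mu\mid\mathcal F]$ is bounded by $C$, so (10) gives
$$|\mathbb E[w_\nu V]|\le C\sqrt{\mathbb E|V|}=o_\eta(1).$$
Combine (11) and (12), and let $N\to\infty$, $\eta\to0$, $L\to\infty$ and $B\to\infty$, in this order. ∎

**Lemma 6.** *Let $x_0,\mathbf z$ be as in (7). If a procedure in $\mathcal C$ evaluates $h\in[-1,1]$, then*
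$$\mathbb E\,h(\mathbf A,\mathbf b,\mathbf z+x_0\mathbf v,x_0)=\mathbb E\,h(\mathbf A,\mathbf b,\mathbf z+x_0\hat{\mathbf v},x_0)+o_\eta(1).$$

*Proof:* Condition on everything except $\mathbf z$, and put $\tilde h(\mathbf z)=h(\mathbf A,\mathbf b,\mathbf z+x_0\hat{\mathbf v},x_0)$. By a Gaussian change of measure, the conditional difference is
$$\mathrm{Cov}\big(\tilde h(\mathbf z),k(\langle\mathbf d,\mathbf z\rangle)\big),\qquad k(y)=\exp\big(x_0y-x_0^2\|\mathbf d\|^2/2\big).$$
On the event $\{|x_0|\le L,\ \|\mathbf d\|\le C\}$ we have $\|k'\|_{L^2}\le C_L$, a constant independent of $\eta$ and $N$. The vector (5) associated with $\tilde h$ is computable, since the procedure can draw $x_0$ and $\mathbf z$ itself.

For each fixed rational $t\in(0,1)$, Lemmas 2 and 5 bound the contribution of this event by $CC_Lt+o_\eta(1)$. By (8), its complement contributes at most $2\mathbb P(|X|>L)+o(1)$. Let $t\to0$ and then $L\to\infty$. ∎

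### 3.5. Proof of Theorems 1 and 2

We keep the continuity point $\delta$ and first show that $D=\mathrm{mmse}(s)$.

*No procedure beats the scalar channel.* Let $\ell$ be the loss of Theorem 2, or $\ell_L(a,x)=\min((a-x)^2,L)$ for an integer $L$. Take any procedure, and denote its average risk by
$$Q_N=\frac1N\sum_j\mathbb E\,\ell(a_j,x_j).$$
Choose $\mathcal C$ to contain this procedure together with the evaluation of $\ell$.

In model (6), form a decision $a_0$ about $x_0$ as follows. Choose $j$ uniformly, replace column $j$ of $\mathbf A$ by $\mathbf y/\sqrt N$, run the procedure, and output its $j$-th decision. The $N+1$ columns and their entries are exchangeable. By Lemma 3, deleting any one column leaves model (1) up to $o(1)$ in TV. Thus $a_0$ has risk $Q_N+o(1)$.

By Lemmas 3 and 6, this risk changes by only $o_\eta(1)$ if $(\mathbf A,\mathbf b)$ is drawn from (1) and $\mathbf y=\mathbf z+x_0\hat{\mathbf v}$. In that experiment, $(\mathbf A,\mathbf b)$ and the tape are independent of $x_0$. Given them, $\mathbf y$ is equivalent to a scalar Gaussian observation of $x_0$ with signal-to-noise ratio $\|\hat{\mathbf v}\|^2$. By (8), the risk is at least $R_\ell(s_\eta)-o(1)$. Letting $\eta\to0$ gives
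$$\liminf_{N\in\mathcal I}Q_N\ge R_\ell(s). \tag{13}$$

Apply (13) to $\ell_L$ and a fixed $\Phi_{\eta_0}$, for which $Q_N\le D+\eta_0+o(1)$. Since $\eta_0$ is arbitrary, $D\ge R_{\ell_L}(s)$.

Moreover, $R_{\ell_L}(s)\uparrow\mathrm{mmse}(s)$ as $L\to\infty$. Indeed, fix a scalar posterior with finite variance. Fatou's lemma shows that near-minimizers of its truncated risk stay bounded, and then that the minimal truncated risk increases to the variance. Monotone convergence gives the claim. Therefore
$$D\ge\mathrm{mmse}(s). \tag{14}$$

*A procedure matches the scalar channel.* Here $N$ runs through all integers. In model (6), compute $\hat{\mathbf v}$ from $(\mathbf A,\mathbf b)$ and form
$$Y=\langle\mathbf y,\hat{\mathbf v}\rangle+\sqrt{(s_\eta-\|\hat{\mathbf v}\|^2)_+}\;Z',$$
with a fresh standard normal $Z'$. By Lemma 3 and (8), $(x_0,Y)$ converges in TV to $(X,sX+\sqrt{s_\eta}Z)$. This is a scalar channel with signal-to-noise ratio $s^2/s_\eta$.

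Apply to $Y$ a bounded step function whose scalar risk is within $\eta$ of optimal. Its risk converges to the scalar risk. This also holds for squared loss, because $x_0$ has a fixed law with finite second moment. In dimension $N+1$, repeat the construction with each column in turn playing the role of $\mathbf y$.

For the support loss, the limiting average risk is at most $R_\ell(s^2/s_\eta)+\eta$. Letting $\eta\to0$ and using (13) proves Theorem 2.

For squared loss, $\mathbb E\,\mathrm{err}\le\mathrm{mmse}(s^2/s_\eta)+2\eta$ for large $N$. By Markov's inequality, $\mathrm{err}\le\mathrm{mmse}(s^2/s_\eta)+3\eta$ with probability bounded away from zero. Apply Lemma 1 and continuity at $\delta$, and let $\eta\to0$. This gives $D\le\mathrm{mmse}(s)$. Together with (14),
$$D(\delta)=\Psi_\delta(D(\delta))\quad\text{at every continuity point.} \tag{15}$$

*All ratios.* For an arbitrary $\delta>0$, choose continuity points $\delta_n>\delta$ decreasing to $\delta$. Then $D_n=D(\delta_n)$ increases to $D^*(\delta)$. By (15) and continuity, $D^*(\delta)$ is a fixed point of $\Psi_\delta$. Strict monotonicity of $\mathrm{mmse}$ gives
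$$\Psi_\delta(D_n)>\Psi_{\delta_n}(D_n)=D_n.$$
In particular $D_n<D^*(\delta)$. This proves stability, and it shows that $D^*(\delta)$ is attainable at every $\delta'>\delta$. Part 3 of Theorem 1 follows from Lemma 1. ∎

## 4. ALL-OR-NOTHING RESULTS

### 4.1. Noisy Measurements

For Gaussian sparse signals, numerical evaluation shows a range of parameters in which $\Psi_\delta$ crosses the diagonal three times [4]. The outer two crossings are stable, and AMP stops at the upper one. We take the presence of two stable fixed points as a hypothesis. It concerns only the scalar function (2).

**Corollary 1.** *Suppose that $\Psi_\delta$ has exactly two stable fixed points $D_-<D_+$. Suppose also that, for some $\varepsilon>0$, an algorithm $W$ satisfies*
$$\liminf_N\mathbb P(\mathrm{err}\le D_+-\varepsilon)>0$$
*at ratio $\delta$. Then, for every $\delta'>\delta$, a polynomial-time procedure with black-box access to $W$ has $\mathrm{err}\le D_-$ w.h.p. at ratio $\delta'$.*

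*Proof:* Take $\mathcal W=\{W\}$. By Theorem 1, $D^*(\delta)$ is a stable fixed point below $D_+$, so it equals $D_-$. Part 2 of the theorem completes the proof. ∎

The same argument applies to an estimator of any complexity. It shows that no estimator at ratio $\delta$ reaches a level below $D_-$ with probability bounded away from zero. The boosted algorithm at $\delta'$ is therefore as accurate as any estimator at $\delta$.

### 4.2. Clean Measurements

**Corollary 2.** *Let $\pi(\{0\})=1-\rho$ with $0<\rho<1$, and let $\delta>\rho$. There is $\sigma_0>0$, depending only on $\pi$ and $\delta$, with the following property. Suppose that the hypotheses of Corollary 1 hold for some $\sigma\in(0,\sigma_0)$. Then, at every ratio $\delta'>\delta$, $\mathbf x$ can be recovered exactly from $\mathbf b=\mathbf A\mathbf x$ w.h.p. The recovery uses a procedure that calls $W$, one linear program, and one least-squares step.*

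*Proof:* In the scalar channel, estimate $X$ by $X+Z/\sqrt s$ if $|\sqrt sX+Z|>L$, and by zero otherwise. Dominated convergence gives
$$\limsup_{s\to\infty}s\,\mathrm{mmse}(s)\le\rho+\mathbb E\big[Z^2\mathbf 1\{|Z|>L\}\big],$$
which is less than $\delta$ for large $L$. Hence, for every sufficiently small $D>0$, we have $\Psi_\delta(D)<D$ once $\sigma$ is small enough. So the smallest fixed point tends to zero with $\sigma$. It is stable because $\Psi_\delta(0)>0$, and thus it equals $D_-$.

Let $\mathcal T=\mathrm{supp}(\mathbf x)$. Fix a small $\gamma>0$ and choose $t>0$ with $\mathbb P(0<|X|\le2t)<\gamma/2$. Choose $\sigma_0$ so that the smallest fixed point is at most $\gamma t^2/2$ whenever $\sigma<\sigma_0$. Add noise of level $\sigma$ to the clean data and apply Corollary 1. The set $\Gamma=\{j:|\hat x_j|>t\}$ then satisfies $|\Gamma\triangle\mathcal T|\le\gamma N$ w.h.p.

Condition on a signal with $|\mathcal T|=(\rho+o(1))N$, and fix any set $\Gamma$ with this property. Project the clean measurements onto the orthogonal complement of the range of $\mathbf A_\Gamma$. This leaves at least $(\delta-\rho)N/2$ Gaussian measurements of the $\gamma N$-sparse vector $\mathbf x_{\Gamma^c}$.

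Basis Pursuit recovers every $k$-sparse vector from $m\ge c_1k\log(eN/k)$ Gaussian measurements, except with probability $2e^{-c_2m}$, where $c_1,c_2>0$ are absolute constants [17, Ch. 9]. There are at most $(e/\gamma)^{\gamma N}$ possible sets $\Gamma$. If $\gamma$ is small enough in terms of $\delta-\rho$, recovery therefore succeeds for all of them w.h.p. Subtracting $\mathbf A_{\Gamma^c}\mathbf x_{\Gamma^c}$ and solving least squares on $\Gamma$ gives $\mathbf x_\Gamma$. ∎

## 5. CONCLUSIONS

For noisy Gaussian measurements of i.i.d. signals in the proportional regime, the limit of polynomial-time fusion satisfies the same fixed-point equation as the errors of AMP and of the posterior mean. When there are exactly two stable fixed points, any fixed gain over the upper one can be turned into the whole gain, using an arbitrarily small fraction of extra measurements.

The results do not decide which stable fixed point efficient algorithms reach. The proof gives no explicit bound on the degree of the polynomial running time. It also requires $\sigma>0$, so Corollary 2 does not cover participants whose advantage disappears under every fixed amount of noise.
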